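\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\ml}{\mathcal}
\newcommand{\B}{\mathbb B}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exactly Optimal Wireless Scheduling at the Rate of Slowly Converging Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Negi showed that a greedy primal-dual scheduler solves a strictly feasible convex scheduling problem, up to a preset tolerance, whenever the network processes obey the Strong Law of Large Numbers (SLLN). This paper removes the tolerance and gives a rate. We construct a randomized max-weight type scheduler, with no tuning parameter, whose cost gap and constraint violation vanish almost surely, provided the network cannot anticipate its random draws. If the cost and constraints are convex Lipschitz functions of $d$ time averages, both errors are bounded linearly in the deviation of the inputs from their limits, plus a term of order $\ln^2T/\sqrt T$. The constants depend only on the feasibility slack and, polynomially, on $d$. No independence or mixing is assumed. For fixed $d$ and regular input rates no faster than $\ln^2T/\sqrt T$, the bound is minimax optimal, whereas drift-plus-penalty can be quadratically slower. The scheduler makes one max-weight decision per slot. The running time of its occasional auxiliary computations is not analyzed.
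\end{abstract}

\section{Introduction}

A wireless scheduler must commit resources before it knows the arrival rates or the channel statistics. These quantities are revealed only through time averages, which may settle very slowly because of mobility or long-range dependent traffic. Two questions then arise: can the scheduler reach the optimum, and how far does it lag behind the averages?

One approach is to tabulate the frequency of each network state and solve the empirical problem, as in the dual learning step of \cite{huang}. The table can be exponentially large in the number of links. Max-weight type algorithms \cite{tassiulas,stolyar,neelybook} avoid it. They announce a weight vector, use the best mode for these weights, and learn from the outcome. Li and Negi \cite{linegi} analyzed an algorithm of this type under the SLLN alone. They tighten the constraints by a fixed $\epsilon>0$ and add a penalty with coefficient $\beta$. They prove that the limiting cost is at most the optimum of the tightened problem, and that the constraints hold in the limit if $\beta$ is large enough. No rate is given, and the required $\beta$ depends on the unknown instance.

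In this paper we obtain the exact optimum, at the best possible rate for slowly converging inputs. For a strictly feasible convex Lipschitz problem in $d$ time averages, Theorem~\ref{the_main} bounds the cost gap and the constraint violation at time $T$, with high probability, by
\[
C\ln(2d)\Big(d\,\frac{\Gamma(T)}{T}+d^{5/2}\frac{\ln^2T}{\sqrt T}\Big).
\]
Here $\Gamma(T)$ measures the cumulative deviation of the realized inputs, and $C$ depends only on the feasibility slack. The SLLN gives $\Gamma(T)=o(T)$. If the inputs converge like $T^{-a}$ with $0<a<1/2$, or like $1/\ln T$, then so does the scheduler, without being told the rate. It sees the states only through the outcomes of its own decisions, and their number does not enter the bound. For power and stability problems, $d$ is of the order of the number of links. Corollary~\ref{cor_ln} covers the general formulation of \cite{linegi}, where $d$ is the total number of modes.

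Most known rates rely on independence or mixing. For i.i.d.\ states, drift-plus-penalty with a growing parameter is exactly optimal \cite{neelybook}, and errors of order about $T^{-1/2}$ are attainable \cite{weiyu,weineely}. For smooth utilities without constraints the optimal order is $\ln T/T$ \cite{neelyconverse}. Dual mirror descent attains about $T^{-1/2}$ for mixing and periodic inputs as well \cite{balseiro}. We do not improve these bounds in their own settings.

The closest sample path results are the following. Neely \cite{neelyuniversal} compares drift-plus-penalty with look-ahead policies on arbitrary paths. Liang and Modiano \cite{liang} obtain regret $O(W)$ when an optimal policy clears its arrivals in every window of $W$ slots. Their tracking algorithm takes $W$ as an input and keeps one action queue per network event. Sharifnassab, Tsitsiklis and Golestani \cite{stg} bound the distance between max-weight queues and their fluid model linearly in the arrival deviation. Their model has a fixed set of schedules and no cost, and the constant depends on the network. Theorem~\ref{the_dpp} shows that, once a cost is present, the standard queue-based rule admits no uniform linear bound. To our knowledge, Theorem~\ref{the_main} is the first bound on both cost and violation that is linear in an unknown deviation and independent of the number of states.

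Several ingredients are borrowed. We use centroid and shallow cuts \cite{grunbaum,ny}, primal solutions recovered from dual cuts \cite{nor}, and doubling epochs \cite{awy}. Refining a noisy estimate until it yields a cut appears in \cite{agarwal}. Offsetting exploratory prices by balancing prices appears, for stochastic revenue management, in \cite{miao}. The main new step is a search whose duration is proportional to the inverse of its accuracy, with no logarithmic loss in that accuracy, and which stays cheap when the accuracy has been guessed wrongly. All guesses can then run at once.

Section~\ref{sec_model} sets up the model and Section~\ref{sec_alg} presents the scheduler. Section~\ref{sec_proof} proves the main theorems, Section~\ref{sec_lower} gives lower bounds, and Section~\ref{sec_conc} concludes.

\section{Network Model and Problem Formulation}
\label{sec_model}

\subsection{Queueing Network}

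In slot $t$ the network is in a state $m(t)$ from a finite set $\ml M$. Each resource allocation mode is described by a vector in the Euclidean unit ball $\B\subset\mathbb R^d$. This vector may list, for example, the power consumed and the net service offered to each link. The vectors available in state $m$ form a finite nonempty set $\ml G^{(m)}$. They are available regardless of the backlogs, so service offered to an empty queue is wasted.

The scheduler chooses a \emph{weight} $\theta(t)\in\mathbb R^d$ and then observes the outcome $G(m(t),\theta(t))$, where
\[
G(m,\theta)\in\arg\min_{v\in\ml G^{(m)}}\theta^\top v,
\]
with ties broken in a fixed order. Its performance is the average
\[
w(T)=\frac1T\sum_{t=1}^TG(m(t),\theta(t)).
\]
It also observes a cumulative process $Y(t)$, such as the arrivals. Let $y(t)=Y(t)/t$, and let $\pi(t)$ be the empirical distribution of $m(1),\dots,m(t)$.

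\begin{assumption}\label{as_slln}
With probability one (w.p.1), $y(t)\to y$ and $\pi(t)\to\pi$, for unknown constants $y$ and $\pi$. The randomness that the scheduler uses in slot $t$ is independent of the past and $m(t)$ jointly.
\end{assumption}

The inputs may thus react to earlier decisions. Define
\[
K=\sum_m\pi_m\operatorname{conv}\ml G^{(m)},\qquad
g(\theta)=\sum_m\pi_mG(m,\theta).
\]
Then $g(\theta)$ minimizes $\theta^\top w$ over $w\in K$. A \emph{mixture} $\mu$ is a finitely supported distribution of weights. We write $G(m,\mu)$ and $g(\mu)$ for the corresponding averages.

\subsection{Optimization Problem}

The static problem is
\[
\textsf{OPT:}\quad f^\star=\min\{f(w;y):\ h(w;y)\le0,\ w\in K\}.
\]
The functions $f$ and $h$ are known. They need not be differentiable, so several constraints can be merged by taking their maximum.

\begin{assumption}\label{as_cvx}
For each parameter $y'$, the functions $f(\cdot;y')$ and $h(\cdot;y')$ are convex and $1$-Lipschitz on $\B$. They converge uniformly to $f(\cdot;y)$ and $h(\cdot;y)$ as $y'\to y$. The unknown slack $s=-\min_{w\in K}h(w;y)$ is positive.
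\end{assumption}

Both assumptions are in force throughout. We study
\[
\err(T)=|f(w(T);y(T))-f^\star|+h(w(T);y(T))^+ .
\]

To measure the inputs, let $e(t)$ be the larger of the suprema over $\B$ of $|f(\cdot;y(t))-f(\cdot;y)|$ and $|h(\cdot;y(t))-h(\cdot;y)|$. Let
\[
e'(t)=\sup_\theta\Big\|\frac1t\sum_{\tau\le t}G(m(\tau),\theta)-g(\theta)\Big\|,
\]
so that $e'(t)\le\|\pi(t)-\pi\|_1$. With $\Delta(0)=0$, define
\begin{align*}
\Delta(T)&=\max_{1\le t\le T}\ t\max\{e(t),e'(t)\},\\
\Gamma(T)&=\sum_{j\ge0}\Delta(\lfloor T/2^j\rfloor).
\end{align*}
For every mixture $\mu$ and every interval $W\subset[1,T]$ of slots,
\begin{equation}\label{eq_window}
\Big\|\sum_{t\in W}\big(G(m(t),\mu)-g(\mu)\big)\Big\|\le2\Delta(T).
\end{equation}

\section{Scheduling Algorithm}
\label{sec_alg}

\subsection{Transformed Problem}

We replace the smooth penalty of \cite{linegi} by the classical exact penalty \cite{bertsekas}. Put $\lambda=2/s$ and
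\[
\Phi(w)=f(w;y)+(1+\lambda)h(w;y)^+-f^\star .
\]

\begin{lemma}\label{lem_pen}
For $\beta\ge\lambda$, the minimum of $f(\cdot;y)+\beta h(\cdot;y)^+$ over $K$ is $f^\star$. For $w\in K$ we have $\Phi(w)\le2(2+\lambda)$ and
\[
h(w;y)^+\le\Phi(w),\qquad|f(w;y)-f^\star|\le(1+\lambda)\Phi(w).
\]
\end{lemma}
\begin{IEEEproof}
Write $h^+=h(w;y)^+$. Moving $w$ a fraction $h^+/(h^++s)$ of the way to a minimizer of $h(\cdot;y)$ on $K$ gives a feasible point at distance at most $\lambda h^+$. Hence $f^\star\le f(w;y)+\lambda h^+$, which gives the minimum and the displayed inequalities. Finally, $\Phi$ is $(2+\lambda)$-Lipschitz and vanishes at an optimum.
\end{IEEEproof}

The basic task is therefore to approach $F^\star=\min_KF$ for a known convex $1$-Lipschitz function $F$ on $\B$. Subtracting a constant, assume $F(0)=0$. Let $D=d+1$, identify $z=(\theta,c)\in\mathbb R^D$ with the affine function $z(w)=\theta^\top w+c$, and set
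\[
\ml A=\{z:\ \|\theta\|\le1,\ c\ge-2,\ z\le F\text{ on }\B\}.
\]
This set is compact and convex. It has interior, since it contains all $z$ with $\|\theta\|\le1/2$ and $-2\le c\le-3/2$. Taking subgradients of a convex $1$-Lipschitz extension of $F$ shows that $F=\max_{z\in\ml A}z$ on $\B$. By the minimax theorem, the concave function
\[
\psi(z)=\min_{w\in K}z(w)=z(g(\theta))
\]
has maximum $F^\star$ on $\ml A$.

\subsection{Algorithm Description}

The following constants depend only on $d$:
\begin{align*}
R&=100(D+1)^2,&\kappa&=28(D+1)(D+2),\\
N&=\lceil14D\ln(5\kappa)\rceil,&E&=5120N^2(D+1)R.
\end{align*}
For $k\ge1$, \emph{epoch} $k$ consists of the slots $n<t\le2n$, where $n=2^k$. Put $\sigma_k=k^2\sqrt{E/n}$, and let $J_k$ be the largest integer with $2^{-J_k}\ge\sigma_k$. All choices below are made by fixed measurable rules.

\emph{Tests.} A test has a window $W$ of consecutive slots, a mixture $\mu$ and a scale $\epsilon$. In each slot of $W$ it is activated with probability
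\[
q=\frac{64Rk}{\epsilon^2|W|},
\]
and $\theta(t)$ is then drawn from $\mu$. Activations of different tests are mutually exclusive. There are two kinds of test.
\begin{itemize}
\item A \emph{weight test} of $\theta$ with radius $\rho\in[\epsilon,1]$ requires $\mu(\theta)\ge\epsilon/(R\rho)$. It sums the outcomes of its active slots in which $\theta$ was drawn, and divides by $q\mu(\theta)|W|$.
\item A \emph{validation test} has radius $\rho=\epsilon$. It sums the outcomes of all its active slots, and divides by $q|W|$.
\end{itemize}
The result is projected onto $\B$. Its \emph{target} is $g(\theta)$ in the first case and $g(\mu)$ in the second.

\emph{Records.} A run of the search keeps records $(\theta_a,v_a,\rho_a)$, each asserting that $\|v_a-g(\theta_a)\|\le\rho_a$. It also keeps a number $\ell$, intended as a lower bound on $F^\star$. A distribution $p$ on the records induces a mixture $\mu_p$ of their weights. Define
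\begin{align*}
\val(p)&=F\Big(\sum_ap_av_a\Big)+\sum_ap_a\rho_a,\\
\Psi(z)&=\min_a\,\big(z(v_a)+\rho_a\big),\\
U&=\max_{z\in\ml A}\Psi(z)=\min_p\val(p),
\end{align*}
where the last equality is the minimax theorem. At scale $\epsilon$, we call $p$ \emph{safe} if $\val(p)\le\ell+10\epsilon$, and we put
\begin{align*}
P&=\{z\in\ml A:\Psi(z)\ge\ell-\epsilon\},\\
P^+&=\{z\in\ml A:\Psi(z)\ge\ell+3\epsilon\}.
\end{align*}

\emph{Frames.} Let $\ml C\subset\mathbb R^D$ be a convex body with centroid $o$, and let $\alpha=1/(D+1)$. The \emph{core} of $\ml C$ is $o+\alpha(\ml C-o)$. Its \emph{frame} consists of the $D+1$ points $o+\frac\alpha2(u-o)$, where $u$ ranges over the vertices of a simplex of maximum volume in $\ml C$.

Algorithm~\ref{alg_run} describes one run, which aims at accuracy $2^{-I}$. Its timetable is fixed in advance. If a test is skipped, its window still elapses.

\begin{algorithm}
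\caption{Run $I$ for the function $F$ in epoch $k$}\label{alg_run}
\begin{algorithmic}
\STATE Start with the record $(0,0,1)$ and $\ell=-1$. For $i=1,\dots,I$, set $\epsilon=2^{-i}$ and perform $N$ \emph{rounds} of Steps 1 and 2. Then perform Step 3.
\STATE {\bf Step 1.} Let $\ml C=P^+$ if $U>\ell+4\epsilon$, and $\ml C=P$ otherwise. If $\ml C$ has no interior, skip the round. Otherwise compute its frame, and add a record $(\theta,0,1)$ for each frame point $(\theta,c)$.
\STATE {\bf Step 2.} For $j=1,\dots,i$, set $\rho=2^{-j}$ and take as window the next
\[
b_j=\Big\lfloor\frac{n}{10N}\big(2^{j-I}+k^{-2}\big)\Big\rfloor
\]
slots. For each frame point $z=(\theta,c)$ that admits a safe $p$ with $\mu_p(\theta)\ge\epsilon/(R\rho)$, make a weight test of $\theta$ in this window with mixture $\mu_p$. When the window ends, for each result $v$, add the record $(\theta,v,\rho)$ and replace $\ell$ by $\max\{\ell,z(v)-\rho\}$.
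\STATE {\bf Step 3.} Let $p$ minimize $\val$. If $p$ is safe at scale $2^{-I}$, make a validation test of $\mu_p$ at that scale over the second half of the epoch. With result $v$, return $\mu_p$ and the \emph{score} $F(v)+2^{-I}$.
\end{algorithmic}
\end{algorithm}

A \emph{search of depth} $J$ performs the runs $I=1,\dots,J$ simultaneously, each with its own records. It returns the mixture with the least score, together with that score. Any constant subtracted from $F$ is added back. If no run returns, in particular if $J\le0$, the search returns the point mass at $0$ and the score $+\infty$. The scheduler is Algorithm~\ref{alg_main}.

\begin{algorithm}
\caption{Scheduling}\label{alg_main}
\begin{algorithmic}
\STATE Use the weight $0$ in slots $1$ and $2$. Let $\mu_1$ be the point mass at $0$, and let $\beta_1=1$. In epoch $k$:
\STATE {\bf Step 1.} Start a \emph{cost search} of depth $J_k$ for
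\[
F_k=\frac{f(\cdot;y(n))+\beta_kh(\cdot;y(n))^+}{1+\beta_k},
\]
and a \emph{slack search} of depth $\lfloor J_k/2\rfloor$ for $h(\cdot;y(n))$.
\STATE {\bf Step 2.} In each slot with no active test, draw $\theta(t)$ from $\mu_k$.
\STATE {\bf Step 3.} Let $\mu_{k+1}$ be the mixture returned by the cost search. If the slack search returns a score $-\hat s<0$, set $\beta_{k+1}=1+4/\hat s$. Otherwise set $\beta_{k+1}=1$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that the scheduler is well defined. Its sums range over all tests in the timetable, whether or not they are made.

\begin{lemma}\label{lem_budget}
In epoch $k$ the following hold.
\begin{enumerate}
\item[1)] Each run completes its rounds in the first half of the epoch. Every window has at least $n/(20Nk^2)$ slots, and $b_j\ge n2^{j-I}/(20N)$.
\item[2)] Each search satisfies $\sum q|W|\le n/(40Nk^2)$. Hence $\sum q\le1$ over the whole epoch.
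\item[3)] The cost search satisfies $\sum q|W|\epsilon\le n\sigma_k$, and the slack search satisfies $\sum q|W|\le n\sigma_k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We may assume $J_k\ge1$. Since $Ek^44^{J_k}\le n$, we have $J_k\le k$ and $n\ge10Nk^2$. Rounding therefore costs $b_j$ at most a factor of two. The rounds of run $I$ last at most
\[
\frac n{10}\sum_{j=1}^I(I-j+1)(2^{j-I}+k^{-2})\le\frac n{10}(4+1)
\]
slots. This proves 1).

A run has at most $N(D+1)i+1\le\frac98N(D+1)k$ tests at scale $2^{-i}$, each with $q|W|=64Rk4^i$. Summing over $i\le I\le J$, a search of depth $J$ satisfies
\[
\sum q|W|\le\frac{Ek^24^J}{40N},\qquad\sum q|W|\epsilon\le Ek^22^J .
\]
The first bound and 1) give 2). Part 3) follows from $4^{\lfloor J_k/2\rfloor}\le2^{J_k}$ and $Ek^22^{J_k}\le\sqrt{En}\le n\sigma_k$.
\end{IEEEproof}

Up to time $T$, only $O(N\ln^3T)$ frames are computed. These computations involve the known functions and the records, but not the states or their mode sets.

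\section{Optimality Proof}
\label{sec_proof}

We first bound the accuracy and the cost of a search. We then sum over the epochs to obtain optimality and feasibility together.

\subsection{Analysis of a Search}

We use the Bernstein form of Pinelis' inequality \cite[Thm.~3.4]{pinelis}. Let $X_t$ be a martingale in Euclidean space with $X_0=0$. Suppose its increments have norm at most $2$, and their conditional second moments sum to at most $x$. Then
\begin{equation}\label{eq_pinelis}
\Pr\{\max_t\|X_t\|\ge r\}\le2\exp\Big(-\frac{r^2}{2x+4r/3}\Big).
\end{equation}
Call an epoch \emph{good} if the result of every test made in it lies within
\begin{equation}\label{eq_good}
\rho/2+2\Delta(\max W)/|W|
\end{equation}
of its target.

\begin{lemma}\label{lem_good}
Epoch $k$ is good with probability at least $1-2n^{-7}$.
\end{lemma}
\begin{IEEEproof}
Fix a test and condition on the history before its window. Let $x$ be its divisor, so that $x\ge64k/\rho^2$ for both kinds of test. Let $\mu'$ be the point mass at $\theta$ for a weight test, and let $\mu'=\mu$ for a validation test.

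Given the past and $m(t)$, the term added in slot $t$ has mean $(x/|W|)G(m(t),\mu')$ and second moment at most $x/|W|$. By (\ref{eq_pinelis}), the sum is within $\rho x/2$ of the sum of these means, except with probability $2e^{-3\rho^2x/32}\le2e^{-6k}$. Divide by $x$ and apply (\ref{eq_window}). Projection onto $\B$ does not increase the error.

The timetable has at most $n$ tests, because $q\ge1/n$ and $\sum q\le1$. A union bound completes the proof.
\end{IEEEproof}

Call a run \emph{valid} if all its records satisfy $\|v_a-g(\theta_a)\|\le\rho_a$. The following deterministic statement is the key lemma.

\begin{lemma}\label{lem_key}
If run $I$ is valid, then $U\le\ell+4\cdot2^{-I}$ and $\ell\le F^\star$ after its last round.
\end{lemma}

The idea is as follows. Either a round cuts off a fixed fraction of $\ml C$, or its estimates vary little over $P$. In the second case duality supplies safe mixtures, so that all tests of the round are made. They certify that $P$ is not much larger than a true level set of $\psi$. The next scale then needs only $N$ rounds, however small $\epsilon$ is. The proof is in the Appendix.

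\begin{lemma}\label{lem_search}
Suppose that epoch $k$ is good.
\begin{enumerate}
\item[1)] Consider either search, with function $F$ and depth $J$. If
\[
\zeta=\max\{2^{-J},\,160N\Delta(2n)/n\}\le1/2,
\]
then it returns a mixture $\mu$ with $F(g(\mu))\le F^\star+8\zeta$, and a score within $7\zeta$ of $F^\star$.
\item[2)] For any $T>n$, the tests of the cost search that are begun by time $T$ satisfy
\[
\sum q|W|\big(F_k(g(\mu))-F_k^\star\big)\le10n\sigma_k+2\Delta_k,
\]
where $\Delta_k=\Delta(\min\{2n,T\})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), let $I$ be the largest index in $\{1,\dots,J\}$ with $2^{-I}\ge80N\Delta(2n)/n$. It exists, and $2^{-I}\le\zeta$. In run $I$, Lemma~\ref{lem_budget} gives
\[
2\Delta(2n)/b_j\le40N2^{I-j}\Delta(2n)/n\le2^{-j}/2 .
\]
Records of radius $1$ are always correct, so this run is valid by (\ref{eq_good}). By Lemma~\ref{lem_key} it returns a mixture with $F(g(\mu_p))\le U\le F^\star+4\zeta$.

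The validation error of any run $I'$ is at most $2^{-I'}+\zeta$. Hence run $I$ scores at most $F^\star+7\zeta$, while every returned mixture $\mu$ scores at least $F(g(\mu))-\zeta\ge F^\star-\zeta$. This proves 1).

For 2), put $b=40Nk^2\Delta_k/n$. In every run, valid or not, each record created by time $T$ has error at most $\rho_a+b$. Each update of $\ell$ therefore uses a value $z(v)-\rho\le\psi(z)+b$, and so $\ell\le F^\star+b$. A safe $p$ then satisfies
\[
F(g(\mu_p))\le\val(p)+b\le F^\star+10\epsilon+2b .
\]
Multiply the gap by $q|W|$ and sum, using Lemma~\ref{lem_budget}.
\end{IEEEproof}

\subsection{Optimality and Feasibility}

From now on, $C$ denotes constants that depend only on $s$. Let $\nu_t$ be the conditional law of $\theta(t)$ given the past, and put
\[
B(T)=N\Gamma(T)+\sqrt{ET}\ln^2T .
\]

\begin{lemma}\label{lem_sum}
For each $T\ge2$, with probability at least $1-C/T^2$,
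\begin{gather}
\sum_{t\le T}\Phi(g(\nu_t))\le CB(T),\label{eq_gap}\\
\max_{t\le T}\Big\|\sum_{\tau\le t}\big(G(m(\tau),\theta(\tau))-g(\nu_\tau)\big)\Big\|\le CB(T).\label{eq_dev}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Sums over $k$ range over the epochs with $n<T$. Since $\Delta$ is nondecreasing,
\begin{equation}\label{eq_epochs}
\sum_k\Delta_k\le2\Gamma(T),\qquad\sum_kn\sigma_k\le C\sqrt{ET}\ln^2T .
\end{equation}
In epoch $k$, summing over the tests that are made,
\begin{equation}\label{eq_nu}
\nu_t=\mu_k+\sum q\,1_{\{t\in W\}}(\mu-\mu_k).
\end{equation}

We first prove (\ref{eq_gap}). By Lemma~\ref{lem_good}, all epochs with $n\ge\sqrt T$ are good, except with probability $C/T^2$. The first two slots and the epochs with $n<8\sqrt T$ contribute at most $C\sqrt T$. For any other epoch $k$, put $a=N\Delta_k/n+\sigma_k$. By (\ref{eq_epochs}), it suffices to show that this epoch contributes at most $Cna$. Since $\Phi\le C$ on $K$, we may assume that $a$ is smaller than any given positive constant depending on $s$.

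The epochs $l\in\{k-2,k-1\}$ are good. They satisfy $\sigma_l\le2a$ and $N\Delta(2^{l+1})/2^l\le4a$. Also $e(2^l)\le4a$ for $l\in\{k-2,k-1,k\}$. Note that $2^{-J_l}\le2\sigma_l$ and $2^{-\lfloor J_l/2\rfloor}\le2\sqrt{\sigma_l}$.

By Lemma~\ref{lem_search}, the slack scores of epochs $k-2$ and $k-1$ are thus within $C\sqrt a\le s/2$ of $-s$. Hence $\beta_{k-1},\beta_k\in[1+\lambda,1+4\lambda]$. By Lemma~\ref{lem_pen}, for $l\in\{k-1,k\}$ and $w\in K$,
\begin{equation}\label{eq_compare}
\Phi(w)\le(2+4\lambda)\big(F_l(w)-F_l^\star+2e(2^l)\big).
\end{equation}

By (\ref{eq_nu}), and since $\Phi$ is convex and nonnegative on $K$, epoch $k$ contributes at most
\[
n\Phi(g(\mu_k))+\sum q|W|\Phi(g(\mu)),
\]
where the sum is over tests begun by time $T$. The first term is at most $Cna$, by (\ref{eq_compare}) and part 1) of Lemma~\ref{lem_search} in epoch $k-1$. The cost tests contribute at most $Cna$, by (\ref{eq_compare}) and part 2) of that lemma. The slack tests contribute at most $Cn\sigma_k$, by Lemma~\ref{lem_budget}. This proves (\ref{eq_gap}).

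For (\ref{eq_dev}), the terms $G(m(\tau),\theta(\tau))-G(m(\tau),\nu_\tau)$ are martingale differences. By (\ref{eq_pinelis}), their partial sums have norm at most $C\sqrt{T\ln T}$, except with probability $C/T^2$. By (\ref{eq_window}) and (\ref{eq_nu}), the partial sums of $G(m(\tau),\nu_\tau)-g(\nu_\tau)$ within epoch $k$ have norm at most
\[
2\Delta_k\Big(1+2\sum q\Big)\le6\Delta_k .
\]
Summing over $k$ with (\ref{eq_epochs}) gives (\ref{eq_dev}).
\end{IEEEproof}

We can now state the main result.

\begin{theorem}(\emph{sample path bound})\label{the_main}
Under Assumptions \ref{as_slln} and \ref{as_cvx}, there is a constant $C$, depending only on $s$, such that for each $T\ge2$, with probability at least $1-C/T^2$, Algorithm~\ref{alg_main} satisfies
\[
\err(T)\le C\ln(2d)\Big(d\,\frac{\Gamma(T)}T+d^{5/2}\frac{\ln^2T}{\sqrt T}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Let $\bar w=\frac1T\sum_{t\le T}g(\nu_t)\in K$. Lemma~\ref{lem_sum} and convexity bound both $\Phi(\bar w)$ and $\|w(T)-\bar w\|$ by $CB(T)/T$. By Lemma~\ref{lem_pen},
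\[
\err(T)\le(2+\lambda)\Phi(\bar w)+2\|w(T)-\bar w\|+2e(T).
\]
Finally, $e(T)\le\Gamma(T)/T$, while $N=O(d\ln(2d))$ and $\sqrt E=O(d^{5/2}\ln(2d))$.
\end{IEEEproof}

Call $\omega:\mathbb N\to(0,1]$ a \emph{regular rate} if $\omega(t)$ is nonincreasing and $\sqrt t\,\omega(t)$ is nondecreasing. Call it \emph{slow} if in addition $\ln^2t/\sqrt t=O(\omega(t))$. Examples are $t^{-a}$ with $0<a<1/2$, and $1/\ln(t+8)$.

\begin{theorem}(\emph{exact optimality and feasibility})\label{the_exact}
Under Assumptions \ref{as_slln} and \ref{as_cvx}, Algorithm~\ref{alg_main} satisfies $\err(T)\to0$ w.p.1. Moreover, w.p.1, $\err(T)=O(\omega(T))$ for every slow regular rate $\omega$ with $\Delta(t)=O(t\omega(t))$.
\end{theorem}
\begin{IEEEproof}
By the Borel--Cantelli lemma, w.p.1 the bound of Theorem~\ref{the_main} holds for all large $T$. The assumptions give $e(t),e'(t)\to0$, so $\Delta(t)=o(t)$. Dominated convergence then gives $\Gamma(T)=o(T)$.

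If $\Delta(t)\le ct\omega(t)$ for all $t$, then $\Delta(t)\le c\sqrt{tT}\,\omega(T)$ for $t\le T$. Summing a geometric series gives
\begin{equation}\label{eq_env}
\Gamma(T)\le4cT\omega(T),
\end{equation}
which proves the second claim.
\end{IEEEproof}

The same estimates control actual backlogs. Consider a single-hop queue that starts empty, has cumulative arrivals $Y_i(t)$, and is offered the $i$th coordinate of each outcome as service. Suppose that $h(w;y)\ge y_i-w_i$. Its backlog at time $T$ is the largest excess of arrivals over offered service on an interval ending at $T$. Since $y_i-g_i(\nu_t)\le\Phi(g(\nu_t))$ and $\Phi\ge0$ on $K$, on the event of Lemma~\ref{lem_sum} the backlog is at most
\[
CB(T)+2\max_{t\le T}|Y_i(t)-ty_i| .
\]
In particular, the queue is rate stable.

\subsection{The Formulation of Li and Negi}

In \cite{linegi} the variable is $x=(x^{(m)})_m$, which ranges over a product $\ml X$ of simplices. The block $x^{(m)}(T)$ lists the frequencies of the modes among the slots spent in state $m$. As in that paper's analysis, every $\pi_m$ is positive. The cost $f_0(x;y)$ and the constraints $h_i(x;y)$ are convex in $x$ and continuously differentiable in $(x,y)$, and the problem is strictly feasible. Let $f_0^\star$ be its optimal value.

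\begin{corollary}\label{cor_ln}
In this setting, under Assumption~\ref{as_slln}, there is a scheduler with no tuning parameter such that, w.p.1,
\[
f_0(x(T);y(T))\to f_0^\star,\qquad h_i(x(T);y(T))^+\to0\quad\forall i .
\]
If $\|y(t)-y\|+\|\pi(t)-\pi\|_1=O(\omega(t))$ for a slow regular rate $\omega$, both errors are $O(\omega(T))$.
\end{corollary}
\begin{IEEEproof}
Represent each pair of a state and a mode by its own coordinate vector, and append $\pi(t)$ to the observed parameter. Choose a locally Lipschitz function $\Lambda(y')\ge1$ that bounds the Lipschitz constants of $f_0(\cdot;y')$ and all $h_i(\cdot;y')$ on $\ml X$. For $\pi'>0$, let $x[w]=(w^{(m)}/\pi'_m)_m$ and $\chi=\min_m\pi'_m/\Lambda(y')$. Define
\[
f(w;y',\pi')=\chi\min_{x\in\ml X}\big\{f_0(x;y')+\Lambda(y')\|x-x[w]\|\big\},
\]
and define $h$ from $\max_ih_i$ in the same way. Set both to zero if $\pi'$ has a zero entry.

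These functions are convex and $1$-Lipschitz in $w$. Near $(y,\pi)$ they are Lipschitz in the parameter, uniformly on $\B$. When $x[w]\in\ml X$, they equal $\chi$ times the original functions at $x[w]$. At the true parameter, $w\mapsto x[w]$ maps $K$ onto $\ml X$, so Assumption~\ref{as_cvx} holds. At the parameter $(y(T),\pi(T))$, we have $x[w(T)]=x(T)$ once every state has occurred. Since $\chi$ is positive and Lipschitz near $(y,\pi)$, Theorem~\ref{the_exact} gives both claims.
\end{IEEEproof}

\section{Lower Bounds}
\label{sec_lower}

We first show that no scheduler can beat the rate of the inputs in the worst case. Together with Theorem~\ref{the_main} and (\ref{eq_env}), this identifies $\omega(T)$ as the minimax order for every slow regular rate, when $d$ and $s$ are fixed.

\begin{theorem}(\emph{converse})\label{the_lower}
Let $\omega$ be a regular rate, $T$ an even integer and $s>0$. There is a problem with $d=1$, one state and slack $s$ such that every causal scheduler, randomized or not, has $\err(T)\ge\omega(T)/2$ with probability at least $1/2$ on some input with $\Delta(t)\le t\omega(t)$ for all $t$.
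\end{theorem}
\begin{IEEEproof}
Take the modes $\pm1$, the constraint $h\equiv-s$, and the cost $f(w;y')=y'w$ for $|y'|\le1$. Put $\eta=\omega(T)$. Consider the two inputs with $y=\pm\eta$ given by $Y(t)=0$ for $t\le T/2$, by $Y(t)=(2t-T)y$ for $T/2<t\le T$, and by $Y(t)=ty$ afterwards. Both satisfy $\Delta(t)\le\eta\min\{t,T\}\le t\omega(t)$.

Let $X$ be the sum of the first $T/2$ outcomes, divided by $T$. Its law is the same under both inputs. Since $y(T)=y$ and $f^\star=-\eta$,
\[
\err(T)=\eta(1\pm w(T))\ge\eta(1/2\pm X).
\]
For one of the two signs, $\pm X\ge0$ with probability at least $1/2$.
\end{IEEEproof}

We next consider power minimization on one link. Let $Q(t)$ be cumulative arrivals minus cumulative service. In slot $t$, drift-plus-penalty minimizes
\[
V(t)\cdot\text{power}-Q(t-1)\cdot\text{service},
\]
with ties resolved toward less service. We allow any nondecreasing concave $V:[0,\infty)\to[0,\infty)$. This includes a constant $V$, the choice $\sqrt t$, and the choice $t/\beta$, which is the queue scaling used in \cite{linegi}.

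\begin{theorem}(\emph{drift-plus-penalty})\label{the_dpp}
Let $L\ge16$ be an integer, and let $T\ge1024L$ be a multiple of $4L$. There is an instance with $d=2$, $s=1/4$ and $\Gamma(T)=L/4$ on which, for every such $V$, drift-plus-penalty has $\err(T)\ge\frac1{256}\sqrt{L/T}$.
\end{theorem}

On this instance, Theorem~\ref{the_main} gives $O(L/T+\ln^2T/\sqrt T)$. For $L=\sqrt T$, the comparison is between $T^{-1/4}$ and $T^{-1/2}\ln^2T$.

\begin{IEEEproof}
Put $\gamma=\frac18\sqrt{L/T}$. The link serves $0$, $1$ or $2$ packets at power $0$, $1$ or $2+\gamma$. The mode vector is $(\text{power},\text{service})/4$, with $f=w_1$ and $h=y/4-w_2$. One packet arrives per slot, except in $(T/2,T]$. That interval consists of $T/(4L)$ cycles, each having $L$ slots with two arrivals followed by $L$ slots with none. Then $y=1$, $f^\star=s=1/4$ and $\Gamma(T)=L/4$.

The service in slot $t$ is
\[
1_{\{Q(t-1)>V(t)\}}+1_{\{Q(t-1)>(1+\gamma)V(t)\}} .
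\]
If $n_2$ of the first $T$ slots serve two packets, then
\begin{align}
4T\err(T)&=|\gamma n_2-Q(T)|+Q(T)^+\nonumber\\
&\ge\max\{Q(T),\gamma n_2\}.\label{eq_dpp}
\end{align}
The function $\min\{t,V(t)\}$ has increments at most $1$, so induction gives $Q(t)\ge\min\{t,V(t)\}-2$ for $t\le T/2$. At all times,
\begin{equation}\label{eq_persist}
Q(t)\ge\min\{Q(t-1),V(t)-2\}.
\end{equation}
If $V(T)\ge\sqrt{LT}$, then $V(T/2)\ge\sqrt{LT}/2$. Hence $Q(T)\ge\sqrt{LT}/2-2$, and (\ref{eq_dpp}) proves the claim.

Otherwise, on $[T/2,T]$ the increments of $V$ are at most $1/16$, and $\gamma V\le L/8$. Suppose a cycle begins after a slot $t_0$ with $Q(t_0)\ge V(t_0)-L/4$, as the first cycle does. During its first $L$ slots $Q$ never decreases. A slot that serves fewer than two packets raises $Q$ by at least one, and requires $Q(t-1)\le V(t_0)+3L/16$. There are at most $7L/16+1\le L/2$ such slots.

Thus at least $L/2$ slots serve two packets, and in those slots $Q>V(t_0)$. By (\ref{eq_persist}),
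\[
Q(t_0+2L)\ge V(t_0)-2\ge V(t_0+2L)-L/4,
\]
so the argument applies to every cycle. Therefore $n_2\ge T/8$, and (\ref{eq_dpp}) gives $\err(T)\ge\gamma/32$.
\end{IEEEproof}

\section{Conclusion}
\label{sec_conc}

For strictly feasible convex scheduling problems, the SLLN suffices for exact optimality with one randomized max-weight decision per slot and no tuning. For slow regular input rates, the error has the same order as the error of the inputs, which is the best possible in the worst case. We have not determined the optimal dependence on $d$, or whether the term $\ln^2T/\sqrt T$ can be removed for inputs that converge faster.

\appendix[Proof of Lemma \ref{lem_key}]

We use two classical facts about a convex body $\ml C\subset\mathbb R^D$ with centroid $o$. Every closed halfspace that contains $o$ contains at least a fraction $1/e$ of the volume \cite{grunbaum}. Also, $o-(u-o)/D\in\ml C$ for every $u\in\ml C$ \cite{schneider}. The \emph{oscillation} of a function on a set is its maximum minus its minimum.

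\begin{lemma}\label{lem_geo}
Let $\ml C\subset\mathbb R^D$ be a convex body.
\begin{enumerate}
\item[1)] If a compact convex set $\ml C'\subset\ml C$ misses a point of the core, then $\vol\ml C'\le e^{-1/7}\vol\ml C$.
\item[2)] The convex hull of the frame has volume at least $(2(D+1)(D+2))^{-D}\vol\ml C$.
\item[3)] Let $\phi$ be linear and let $z$ be a frame point. If $\phi\ge\phi(z)-\delta$ on the core, then the oscillation of $\phi$ on $\ml C$ is at most $2(D+1)^2\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), the core point $o+\alpha(u-o)$ is the centroid of $(1-\alpha)\ml C+\alpha u\subset\ml C$. This body has volume at least $e^{-1}\vol\ml C$. A closed halfspace that contains the point and avoids $\ml C'$ therefore contains a fraction at least $e^{-2}$ of $\ml C$. Finally, $1-e^{-2}\le e^{-1/7}$.

For 2), by maximality of the simplex, every point of $\ml C$ has barycentric coordinates in $[-1,1]$. Hence $\ml C$ lies in a copy of the simplex dilated by $D+2$. The frame spans a copy scaled by $\alpha/2$.

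For 3), the point $z+\frac\alpha2(u-o)$ lies in the core for every $u\in\ml C$, so $\phi(u-o)\ge-2\delta/\alpha$. Applying this to $o-(u-o)/D$ gives $\phi(u-o)\le2D\delta/\alpha$.
\end{IEEEproof}

The next lemma produces the safe mixtures.

\begin{lemma}\label{lem_safe}
Suppose that $\ell\le U\le\ell+8\epsilon$ and $\rho\ge\epsilon$. Let $(\theta,v,2\rho)$ be a record such that $z(v)\le\ell+2\rho$ for some $z\in P$. Suppose that $u\mapsto u(v)$ has oscillation at most $H=R\rho/2$ on $P$. Then some safe $p$ gives this record mass at least $\eta=\epsilon/(R\rho)$.
\end{lemma}
\begin{IEEEproof}
By the minimax theorem, the least value of $\val(p)$ under this mass constraint is
\begin{equation}\label{eq_mm}
\max_{u\in\ml A}\ \big\{(1-\eta)\Psi(u)+\eta\big(u(v)+2\rho\big)\big\}.
\end{equation}
Let $u^\star$ maximize $\Psi$ on $\ml A$, so that $u^\star\in P$. Given $u\in\ml A$, put $\xi=U-\Psi(u)\ge0$ and
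\[
u'=u^\star+\frac{\epsilon}{\epsilon+\xi}(u-u^\star).
\]
Concavity gives $\Psi(u')\ge U-\epsilon$, so $u'\in P$. Therefore
\begin{align*}
u(v)&=u^\star(v)+(1+\xi/\epsilon)\big(u'(v)-u^\star(v)\big)\\
&\le U+2\rho+(2+\xi/\epsilon)H .
\end{align*}
Since $\eta H=\epsilon/2$ and $\eta\le1/2$, the expression in (\ref{eq_mm}) is at most
\[
U+4\eta\rho+\epsilon-\xi(1/2-\eta)\le U+2\epsilon\le\ell+10\epsilon .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem_key}]
In a valid run, each $z\in\ml A$ and each record satisfy $z(v_a)+\rho_a\ge z(g(\theta_a))\ge\psi(z)$. Each update of $\ell$ uses a value $z(v)-\rho\le\psi(z)\le F^\star$. Thus, at all times,
\[
\Psi\ge\psi,\qquad\ell\le F^\star\le U .
\]
As the run proceeds, $\Psi$ and $U$ decrease and $\ell$ increases. Within a scale, $P$ and $P^+$ therefore shrink.

Let $\ml S_\epsilon=\{z\in\ml A:\psi(z)\ge F^\star-\epsilon\}$. Then $\ml S_\epsilon\subset P$. Also $\ml S_4=\ml A$, because $\psi\ge-3$ and $F^\star\le1$. Contracting toward a maximizer of $\psi$ gives
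\begin{equation}\label{eq_level}
\vol\ml S_{r\epsilon}\le r^D\vol\ml S_\epsilon\qquad(r\ge1).
\end{equation}
If $U>\ell+4\epsilon$ and $u^\star$ maximizes $\Psi$, concavity gives
\begin{equation}\label{eq_hom}
\tfrac45u^\star+\tfrac15P\subset P^+ .
\end{equation}
In particular, $\ml C$ always has interior and no round is skipped.

We show by induction that each scale $\epsilon$ begins with
\begin{equation}\label{eq_inv}
U\le\ell+8\epsilon,\qquad\vol P\le\kappa^D\vol\ml S_\epsilon,
\end{equation}
and ends with $U\le\ell+4\epsilon$. At the first scale, $\epsilon=1/2$ and $U-\ell=2$, so (\ref{eq_inv}) follows from (\ref{eq_level}) with $r=8$.

Assume (\ref{eq_inv}). Call a round \emph{cutting} if the set chosen as $\ml C$, recomputed at the end of the round, misses a point of the core of $\ml C$. Otherwise call the round \emph{quiet}.

\emph{All tests of a quiet round are made.} The core stays inside $P$ throughout such a round, and it contains the frame. Fix a frame point $z=(\theta,c)$. Suppose that, before the window of radius $\rho$, there is a record $(\theta,v,2\rho)$ with $z(v)\le\ell+2\rho$. For $\rho=1/2$ this is the record added in Step 1, because $c\le0$ and $\ell\ge-1$. For every core point $u$,
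\[
u(v)+2\rho\ge\Psi(u)\ge\ell-\epsilon\ge z(v)-3\rho .
\]
By Lemma~\ref{lem_geo}, the oscillation of $u\mapsto u(v)$ on $\ml C$ is at most $10(D+1)^2\rho$. On the current $P$ it is then at most $50(D+1)^2\rho=R\rho/2$, where we use (\ref{eq_hom}) at the start of the round if $\ml C=P^+$. By Lemma~\ref{lem_safe} the test is made. Its record and the update of $\ell$ supply the hypothesis for the next window.

\emph{A quiet round completes the scale.} At its end, each frame point $z$ has a record $(\theta,v,\epsilon)$ with
\[
\Psi(z)\le z(v)+\epsilon\le\ell+2\epsilon .
\]
So $z\notin P^+$. Since the round is quiet, it must have used $\ml C=P$, and hence $U\le\ell+4\epsilon$. As $z$ is still in $P$, validity gives
\[
\psi(z)\ge z(v)-\epsilon\ge\Psi(z)-2\epsilon\ge\ell-3\epsilon\ge F^\star-7\epsilon .
\]
The frame thus lies in the convex set $\ml S_{7\epsilon}$. By Lemma~\ref{lem_geo} and (\ref{eq_level}),
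\[
\vol P\le\big(2(D+1)(D+2)\big)^D\vol\ml S_{7\epsilon}\le\kappa^D\vol\ml S_{\epsilon/2}.
\]
The bounds on $U-\ell$ and on $\vol P$ persist through the remaining rounds. Halving $\epsilon$ only shrinks $P$, so (\ref{eq_inv}) holds at the next scale.

\emph{Some round is quiet.} By (\ref{eq_hom}) and (\ref{eq_inv}), whenever $\ml C=P^+$ its volume lies between $5^{-D}\vol\ml S_\epsilon$ and $\kappa^D\vol\ml S_\epsilon$. By Lemma~\ref{lem_geo}, at most $1+7D\ln(5\kappa)$ cutting rounds use $P^+$. Since $P$ always contains $\ml S_\epsilon$, at most $7D\ln\kappa$ cutting rounds use $P$. The sum of these two numbers is less than $N$.

This completes the induction. The last scale is $\epsilon=2^{-I}$, which gives the lemma.
\end{IEEEproof}

\end{document}
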